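# Cycles and algebraic convergence rates of switching algorithms for a Tresca-type problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adly, Bourdin and Caubet proposed to solve a scalar Tresca friction problem by switching Dirichlet and Neumann conditions, and left the convergence of this active set algorithm open. We study it in function space, on bounded smooth domains of any dimension $d\ge2$. First, it need not converge: on every sufficiently small copy of a domain with at least three boundary components, an open set of loads produces a cycle of period four. Second, a variant that treats the two slip directions in turn converges for every bounded load. Its uniform error is $O(k^{-\gamma})$ for every $\gamma<1/3$, where $k$ counts the linear solves. For bounded loads of one sign the original algorithm converges, with every $\gamma<1/2$. Third, algebraic rates cannot be replaced by geometric ones. On every smooth domain, the worst error of either algorithm over a suitable $\mathrm C^l$-ball of positive loads decays no faster than a power of $k$, and for some positive $\mathrm C^\infty$ loads the convergence is not geometric. Corresponding lower bounds hold for the classical active set method for the scalar Signorini problem, started from full contact. The slow loads are built by encoding a binary search with lies in a harmonic measure.

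**Keywords:** Tresca-type problem; Signorini-type problem; switching algorithm; primal-dual active set method; Dirichlet-to-Neumann operator; harmonic measure.

**AMS Classification:** 65K15, 74M10, 74M15, 35J87.

## 1 Introduction

**Mechanical context.** Friction divides a contact surface into stick and slip zones. In a scalar model, the equilibrium is a linear problem once these zones and the slip directions are known. Active set methods guess the zones, solve the linear problem, and correct the guess wherever the friction law is violated. They need neither a penalty parameter nor a nonlinear solver, which explains their wide use. Their classical convergence proofs rely on the finite number of possible guesses and give no information as the mesh is refined. It is therefore natural to ask what they do before any discretization.

**Motivations.** Adly, Bourdin and Caubet [1] considered the Tresca-type problem

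$$-\Delta u+u=f\ \text{ in }\Omega,\qquad |\partial_{\mathrm n}u|\le1\ \text{ and }\ u\,\partial_{\mathrm n}u=-|u|\ \text{ on }\Gamma:=\partial\Omega. \tag{TP}$$

Under a twice epi-differentiability assumption, they proved that the derivative of $u$ with respect to the load solves a Signorini-type problem. To compute $u$, they adapted an algorithm that Aitchison and Poole [2] had designed for Signorini's conditions. Given a partition $\Gamma=D_k\cup P_k\cup M_k$, with $D_0=\Gamma$, one solves

$$-\Delta\phi_k+\phi_k=f\ \text{ in }\Omega,\quad \phi_k=0\ \text{ on }D_k,\quad \partial_{\mathrm n}\phi_k=-1\ \text{ on }P_k,\quad \partial_{\mathrm n}\phi_k=1\ \text{ on }M_k,$$

and updates the partition by

$$\begin{aligned}P_{k+1}&:=(P_k\cap\{\phi_k\ge0\})\cup(D_k\cap\{\partial_{\mathrm n}\phi_k<-1\}),\\ M_{k+1}&:=(M_k\cap\{\phi_k\le0\})\cup(D_k\cap\{\partial_{\mathrm n}\phi_k>1\}).\end{aligned}\tag{SA}$$

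They observed fast convergence in practice. They also noted that the monotonicity argument of [2] fails when there are two Neumann conditions, and left the convergence open [1, Appendix C].

The closest results are the following. For discrete one-sided problems with an M-matrix, monotone convergence is classical [5, 13]. Stadler [18] analyzed active set methods in function space for a regularized friction problem. Without regularization, Papadopoulos and Hintermüller [15] recently proved sublinear convergence in function space for a two-dimensional thin obstacle problem. Their experiments on thin obstacle and Signorini problems show a mesh-independent geometric regime. Two questions remain: does (SA) converge, and does smoothness of the data guarantee the geometric rate seen in computations?

**Main results.** Both answers are negative, but a modified algorithm does converge. Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $\mathrm C^\infty$ boundary.

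1. If $\Omega$ is a sufficiently small copy of a domain with at least three boundary components, then (SA) has a cycle of period four for an open set of loads (Theorem 3.3).
2. Freezing one slip direction while the other is recomputed gives an algorithm that converges for all $f\in\mathrm L^\infty(\Omega)$. The uniform error is $O(k^{-\gamma})$ for every $\gamma<1/3$, where $k$ counts the linear solves. If $f$ also has one sign, then (SA) itself converges, with every $\gamma<1/2$ (Theorem 3.7).
3. On every $\Omega$ and for every $l$, the worst-case error over positive loads bounded in $\mathrm C^l$ by a suitable constant is at least a negative power of $k$. Moreover, no prescribed superalgebraic rate holds for all positive $\mathrm C^\infty$ loads, even with a constant depending on the load (Theorem 3.10).

**Methodology.** We reduce the problem to the boundary with the Dirichlet-to-Neumann operator. The cycle comes from a part of the boundary that sticks, receives a large stress, and is then released in the opposite direction. The convergence proof compares the iterates with a regularized solution through local barriers, and assumes nothing about the stick and slip zones.

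For the lower bound we construct $K$ nested Dirichlet zones, each of which receives almost no flux until the previous one is released. Using a new length scale for each zone would require $K$ scales, and smoothing the load would then cost a factor exponential in $K$. We need only $O(\log K)$ scales, because the harmonic measure can be made to perform an error-tolerant binary search for the zone to be released next.

**Additional comments.** Cycles of active set methods are known for other classes of matrices [4], and so are exponential lower bounds for policy iteration on specially designed Markov decision processes [9]. In our lower bound the operator is fixed and only a smooth load is chosen. Searching with lies is a classical subject [10, 16], and the collective effect of many small Dirichlet zones is familiar from homogenization [8]. Nested iterations for discrete two-sided problems appear in [5]. Our barrier follows the idea of nonlocal growth lemmas [17], and its role recalls the separation of phases proved for exact solutions in [3].

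**Organization of the paper.** Section 2 collects comparison principles. Section 3 contains the three theorems, and Section 4 an example that can be checked by hand. Section 5 describes the limits of the results. The barrier and the nested zones are constructed in Appendices A and B.

## 2 Basics on the Dirichlet-to-Neumann operator

We use freely the maximum principle, Hopf's lemma, Harnack's inequality, and the Schauder and $\mathrm L^p$ estimates for linear problems [12, 14]. For $x\in\Gamma$ we write $\Gamma_r(x):=\Gamma\cap B(x,r)$ and $\Omega_r(x):=\Omega\cap B(x,r)$. We denote by $\zeta_{x,r}$ a standard smooth cutoff, equal to $1$ on $B(x,r/2)$ and supported in $B(x,r)$.

### 2.1 The kernel

Let $\mathrm H:=\mathrm H^{1/2}(\Gamma)$. For $v\in\mathrm H$, let $\widehat v$ solve $-\Delta\widehat v+\widehat v=0$ with trace $v$, and set $\Lambda v:=\partial_{\mathrm n}\widehat v$. Then $\Lambda:\mathrm H\to\mathrm H'$ is an isomorphism, and

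$$\mathcal E(v,z):=\langle\Lambda v,z\rangle=\langle\widehat v,Z\rangle_{\mathrm H^1(\Omega)}$$

for every $Z\in\mathrm H^1(\Omega)$ with trace $z$. The function $\kappa:=\Lambda1$ is smooth and positive. The classical Douglas formula [6, Chapter 5] reads

$$\mathcal E(v,z)=\frac12\iint_{\Gamma\times\Gamma}(v(x)-v(y))(z(x)-z(y))J(x,y)\,\mathrm dx\,\mathrm dy+\int_\Gamma\kappa vz. \tag{1}$$

Here $J$ is the inward normal derivative of the Poisson kernel. The two-sided bounds for that kernel [7] give $c|x-y|^{-d}\le J(x,y)\le C|x-y|^{-d}$. In particular $\Lambda v(x)=-\int_\Gamma J(x,y)v(y)\,\mathrm dy$ if $v$ vanishes near $x$.

Interpolating between the maximum principle and the Schauder estimate for $\widehat v$, we obtain, for $0<\alpha<1$ and $0<r\le1$,

$$\|\Lambda v\|_\infty\le C_\alpha\big(r^{-1}\|v\|_\infty+r^\alpha\|v\|_{\mathrm C^{1,\alpha}}\big). \tag{2}$$

### 2.2 Comparison principles

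For measurable $A\subset\Gamma$, let $\mathrm H_A$ be the space of $z\in\mathrm H$ that vanish almost everywhere outside $A$. For $\xi\in\mathrm H'$, the phrase "$\xi\le0$ on $A$" means that $\langle\xi,z\rangle\le0$ for all nonnegative $z\in\mathrm H_A$. Equalities on $A$ are understood in the same way.

Let $\mathcal M$ be the space of differences of nonnegative elements of $\mathrm H'$. Its elements are measures that charge no set of zero capacity, and they act by integrating quasi-continuous representatives [11, Section 2.2]. A measure dominated in absolute value by an element of $\mathcal M$ belongs to $\mathcal M$. We write $[\xi]$ for the density of the absolutely continuous part of $\xi\in\mathcal M$.

**Lemma 2.1.** *Let $v\in\mathrm H$.*

(i) *If $\Lambda v\le0$ on $\{v>0\}$, then $v\le0$.*

(ii) *If $v\ge0$, $0\le\xi\in\mathrm H'$ and $\Lambda v\le\xi$ on $A\cap\{v>0\}$, then $\Lambda v\le\xi$ on $A$.*

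(iii) *If $v\ge0$ and $\Lambda v\in\mathcal M$, then $[\Lambda v]\le0$ almost everywhere on $\{v=0\}$, and $\Lambda v=[\Lambda v]$ on $\{v=0\}$.*

*Proof.* Formula (1) gives $\mathcal E(v^+,v^+)\le\mathcal E(v,v^+)$, whence (i). Let $v,z\ge0$, $t>0$ and $z_t:=(z-v/t)^+$. The same inequality, applied to $z-v/t$, gives

$$\mathcal E(v,z_t)\le t\big(\mathcal E(z,z_t)-\mathcal E(z_t,z_t)\big)\le\tfrac t4\,\mathcal E(z,z). \tag{3}$$

If $z\in\mathrm H_A$, then $z-z_t=\min(z,v/t)$ belongs to $\mathrm H_{A\cap\{v>0\}}$. Under the assumptions of (ii) we get $\mathcal E(v,z)\le\langle\xi,z\rangle+\frac t4\mathcal E(z,z)$, and we let $t\to0$.

For (iii), take $z$ smooth and let $t\to0$ in (3). By dominated convergence, the restriction of the measure $\Lambda v$ to $\{v=0\}$ is nonpositive. Finally, let $z\in\mathrm H_{\{v=0\}}$. By (1), $\langle\Lambda v,\varphi z\rangle=-\iint\varphi(x)z(x)v(y)J(x,y)$ for all smooth $\varphi$. Hence the measure $z\,\Lambda v$ has no singular part. □

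### 2.3 The Signorini-type problem

For $q\in\mathrm L^\infty(\Gamma)$, let $S(q)$ be the unique $v\in\mathrm H$ such that

$$v\ge0,\qquad \Lambda v\ge q,\qquad \langle\Lambda v-q,v\rangle=0.$$

It satisfies $\|S(q)\|_{\mathrm H}\le C\|q\|_\infty$. It is the least nonnegative $v$ with $\Lambda v\ge q$, as one sees by testing with $(S(q)-v)^+$. Testing with $\min(z,S(q)/t)$ and using (3) gives the Lewy–Stampacchia inequality

$$q\le\Lambda S(q)\le q^+. \tag{4}$$

## 3 Main results

### 3.1 Functional setting and the algorithms

Let $f\in\mathrm L^\infty(\Omega)$. The first iterate $\phi_0$ solves the Dirichlet problem, so $g:=-\partial_{\mathrm n}\phi_0$ belongs to $\mathrm C^{0,\alpha}(\Gamma)$ for all $\alpha<1$. Every solution of $-\Delta\phi+\phi=f$ has the form $\phi=\phi_0+\widehat w$, where $w$ is its trace. Its friction stress is

$$\lambda(w):=-\partial_{\mathrm n}\phi=g-\Lambda w.$$

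Problem (TP) says that $|\lambda(u)|\le1$ and $u\lambda(u)=|u|$ on $\Gamma$.

In (SA) the mixed problems are understood weakly, and the tests on $\partial_{\mathrm n}\phi_k$ refer to $[\partial_{\mathrm n}\phi_k]$. In the interior of $D_k$ this is the classical normal derivative. Sets are defined up to null sets. The closures taken in [1] are omitted, which changes nothing when the switched sets have null boundaries.

Every smooth $g$ comes from a smooth load. Let $\varrho$ be the distance to $\Gamma$ and $\pi$ the projection onto $\Gamma$. Let $\chi$ be a nonincreasing cutoff on $[0,\infty)$, with small support and equal to $1$ near $0$. Then $f_g:=(1-\Delta)(\varrho\chi(\varrho)\,g\circ\pi)$ produces $g$, and

$$\|f_g\|_{\mathrm C^l}\le C_l\|g\|_{\mathrm C^{l+2}}. \tag{5}$$

The datum $g=1$ is also produced by $f_*:=(1-\Delta)\int_0^\varrho e^{-Cs}\chi(s)\,\mathrm ds$. This load is positive on $\overline\Omega$ when $C$ exceeds $|\Delta\varrho|$ on the support of $\chi(\varrho)$.

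**Definition 3.1** (Sweeping algorithm)**.** A *forward sweep* of length $K$ from $w\in\mathrm H$ freezes $m:=w^-$ and starts from $P_0:=\emptyset$. For $j=0,\dots,K$, it finds $p_j\in\mathrm H_{P_j}$ with $\lambda(p_j-m)=1$ on $P_j$, and sets

$$P_{j+1}:=P_j\cup\{m=0\text{ and }[\lambda(p_j-m)]>1\}.$$

Its output is $p_K-m$. A *backward sweep* is defined symmetrically: it freezes $p:=w^+$, imposes $\lambda=-1$ on growing sets $M_j$, and releases the points where $p=0$ and $[\lambda]<-1$.

The *sweeping algorithm* starts from $w^0:=0$. The iterate $w^i$ is the output of a sweep of length $i^2$ from $w^{i-1}$, forward for odd $i$ and backward for even $i$. We set $\phi^i:=\phi_0+\widehat{w^i}$.

Each step is one linear mixed Dirichlet–Neumann problem, and $\phi^i$ is obtained after $k_i\le2i^3$ steps. When $m=0$, the $p_j$ depend only on $q:=g-1$, in a positively homogeneous way, and we denote them by $p_j(q)$. They are the iterates of the algorithm of Aitchison and Poole for $S(q)$.

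**Proposition 3.2.** *Let $G:=\|g\|_\infty$.*

(i) *If $\Lambda m\le G$, the forward sweep is well defined, $0=p_0\le p_1\le\cdots\le G\Lambda^{-1}1$, and $\Lambda p_j\le G$. Hence the sweeping algorithm is well defined.*

(ii) *We have $p_j(q)\le S(q)$ for all $j$.*

(iii) *Assume $g\ge-1$, which holds if $f\ge0$. Then $u=S(g-1)$ and $\phi_k=p_k(g-1)$ on $\Gamma$. Moreover $w^i=p_k(g-1)$ for some $k\le i^2$.*

*Proof.* (i) Set $\xi_j:=g-1+[\Lambda m]-\Lambda p_j$. Since $P_j\subset\{m=0\}$, Lemma 2.1(iii) shows that the equation for $p_j$ reads $\xi_j=0$ on $P_j$. We prove by induction that $\xi_j\in\mathcal M$, and that $\xi_j^-$ is a function vanishing almost everywhere on $P_j$. This is clear for $j=0$.

If it holds for $j$, then $\xi_j^-$ also vanishes on $P_{j+1}$, because $[\xi_j]=[\lambda(p_j-m)]-1$. Thus $v:=p_{j+1}-p_j\in\mathrm H_{P_{j+1}}$ satisfies $\Lambda v=\xi_j^+$ on $P_{j+1}$. Lemma 2.1(i) and (ii) give $v\ge0$ and $\Lambda v\le\xi_j^+$ on $\Gamma$. Therefore $\xi_{j+1}\ge-\xi_j^-$, which closes the induction.

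On $P_j$ we have $\Lambda p_j=g-1+[\Lambda m]\le G$. By Lemma 2.1, $\Lambda p_j\le G$ on $\Gamma$, and $p_j\le G\Lambda^{-1}1$. Since $p_Km=0$, the next sweep freezes $p_K$, and the symmetric argument applies to it.

(ii) The function $p_j(q)-S(q)$ is nonpositive outside $P_j$, and its image by $\Lambda$ is nonpositive on $P_j$. Apply Lemma 2.1(i).

(iii) By (4), $-1\le\lambda(S(g-1))\le1$, so $S(g-1)$ solves (TP). By Lemma 2.1(iii), $[\lambda(p_k)]\ge g\ge-1$ almost everywhere on $\{p_k=0\}$. Hence neither algorithm ever releases a point backward. Since $p_k\ge0$, algorithm (SA) never sticks a released point again. □

### 3.2 A stable cycle

**Theorem 3.3.** *Let $\mathcal O$ be a bounded connected smooth open set whose boundary has at least three components, and let $\Omega:=\varepsilon\mathcal O$. For all small $\varepsilon>0$, there is an open subset of $\mathrm L^\infty(\Omega)$, containing a smooth load, on which the sequence $(\phi_k)_{k\ge1}$ given by* (SA) *has minimal period four.*

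*Proof.* The change of unknown $\phi\mapsto\varepsilon^{-1}\phi(\varepsilon\,\cdot)$ preserves signs and normal derivatives. We may therefore work on $\mathcal O$ with the operator $-\Delta+\varepsilon^2$. Split $\partial\mathcal O$ into three nonempty unions of components $\Gamma^1,\Gamma^2,\Gamma^3$. A triple of symbols $+,0,-$ records whether each of them lies in $P_k$, $D_k$ or $M_k$. We show that the algorithm follows

$$(0,0,0)\to(+,+,-)\to(0,0,-)\to(+,-,-)\to(+,0,0)\to(+,+,-).$$

Let $h$ be harmonic, with $h=1$ on $\Gamma^1$, $\partial_{\mathrm n}h=0$ on $\Gamma^2$ and $h=0$ on $\Gamma^3$. Then $0<h<1$ on $\Gamma^2$, $\partial_{\mathrm n}h>0$ on $\Gamma^1$ and $\partial_{\mathrm n}h<0$ on $\Gamma^3$. Take $g:=g_0+A\,\partial_{\mathrm n}h$, where $g_0$ equals $1-2|\Gamma^2|/|\Gamma^1|$, $2$ and $-1$ on the three parts respectively. Then $\int g=|\Gamma^1|-|\Gamma^3|$ for every $A$.

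We first treat the states with a Dirichlet part, for $\varepsilon=0$ and large $A$.

*State $(0,0,0)$.* Here $\lambda=g$. It exceeds $1$ on $\Gamma^1\cup\Gamma^2$ and is below $-1$ on $\Gamma^3$.

*State $(0,0,-)$.* Let $V$ be harmonic, with $V=0$ on $\Gamma^1\cup\Gamma^2$ and $\partial_{\mathrm n}V=\partial_{\mathrm n}h$ on $\Gamma^3$. As $A\to\infty$, the trace is $AV+O(1)$ and $\lambda=A\,\partial_{\mathrm n}(h-V)+O(1)$. We have $V<0$ on $\mathcal O\cup\Gamma^3$, so $\Gamma^3$ keeps its state, and $\partial_{\mathrm n}(h-V)<0$ on $\Gamma^2$ by Hopf's lemma. The function $h-V$ equals $1$ on $\Gamma^1$, is smaller on $\Gamma^2$, and has zero normal derivative on $\Gamma^3$. Hence $\partial_{\mathrm n}(h-V)>0$ on $\Gamma^1$. The next state is $(+,-,-)$.

*State $(+,0,0)$.* The same formulas hold with $V=0$ on $\Gamma^2\cup\Gamma^3$ and $\partial_{\mathrm n}V=\partial_{\mathrm n}h$ on $\Gamma^1$. Now $V>0$ on $\mathcal O\cup\Gamma^1$, so $\Gamma^1$ keeps its state and $\partial_{\mathrm n}(h-V)>0$ on $\Gamma^2$. The function $h-V$ attains its minimum $0$ on $\Gamma^3$, where its normal derivative is therefore negative. The next state is $(+,+,-)$.

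Fix $A$ large. The Dirichlet and Neumann conditions are imposed on different components, so these solutions depend continuously on $\varepsilon\ge0$ in $\mathrm C^1(\overline{\mathcal O})$. The strict inequalities above thus persist for small $\varepsilon$.

*States $(+,\pm,-)$.* These are pure Neumann problems with $\int(g-\lambda)=\mp|\Gamma^2|$. Their traces equal $\mp|\Gamma^2|/(\varepsilon^2|\mathcal O|)+O(1)$, uniformly as $\varepsilon\to0$. For $(+,+,-)$ the trace is negative everywhere, and the next state is $(0,0,-)$. For $(+,-,-)$ it is positive everywhere, and the next state is $(+,0,0)$.

The four traces have different sign patterns, so the minimal period is four. The datum $g$ is smooth and thus comes from a smooth load. For fixed $\varepsilon$, each of the five solutions depends continuously in $\mathrm C^1$ on $f\in\mathrm L^\infty$, which gives the openness. □

### 3.3 Convergence of the sweeping algorithm

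The following barrier is constructed in Appendix A.

**Lemma 3.4.** *There is $N\ge1$, depending only on $\Omega$, and for each $\alpha\in(0,1)$ there is $c_0>0$, with the following property. Let $t\in\mathrm C^{1,\alpha}(\Gamma)$, $x_0\in\Gamma$ and $\sigma,R\in(0,1]$ satisfy*

$$R^\alpha(1+\|t\|_{\mathrm C^{1,\alpha}})\le c_0\sigma,\qquad 0\le t(x_0)\le c_0\sigma R\,(1+|\nabla t(x_0)|)^{-N}.$$

*Then there is $b\in\mathrm C^{1,\alpha}(\Gamma)$, supported in $\Gamma_R(x_0)$, such that $b\le t^+$ on $\Gamma$ and $\Lambda b\le1$ on $\{b>0\}$. Moreover $b=t$ and $\Lambda b\le\sigma$ in a neighborhood of $x_0$.*

Fix $\nu\in(0,1/4)$, and then $\alpha<1$ with $N(1-\alpha)<\nu$. In this subsection, constants and the meaning of "small $\eta$" depend only on $\Omega$, $\nu$ and a bound for $\|f\|_\infty$.

For $\eta\in(0,1)$, let $\operatorname{sgn}_\eta(s):=\max(-1,\min(1,s/\eta))$, and let $U\in\mathrm H$ solve the monotone equation $\Lambda U+\operatorname{sgn}_\eta(U)=g$. On $\{U>u+\eta\}$ we have $U>\eta$ or $u<0$, and in both cases $\operatorname{sgn}_\eta(U)\ge\lambda(u)$. Lemma 2.1(i) and symmetry give

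$$|U-u|\le\eta. \tag{6}$$

The Neumann datum $\Lambda U$ is bounded independently of $\eta$, so $U$ is bounded in $\mathrm C^{0,\alpha}$. The Schauder estimate and interpolation then yield

$$\|U\|_{\mathrm C^{1,\alpha}}\le C\eta^{-1},\qquad\|\nabla U\|_\infty\le C\eta^{\alpha-1}. \tag{7}$$

Fix $\bar\epsilon\ge3+\|U\|_\infty+G\|\Lambda^{-1}1\|_\infty$, independent of $\eta$. We shall use the identity

$$\Lambda(w+\epsilon-U)=\operatorname{sgn}_\eta(U)-\lambda(w)+\kappa\epsilon. \tag{8}$$

The first lemma shows that a long forward sweep is almost as accurate as the frozen part allows.

**Lemma 3.5.** *Let $\eta$ be small and $2\eta\le\epsilon\le\bar\epsilon$. If a forward sweep of the algorithm has $m\le(\epsilon-U)^+$, then $p_j-m\ge U-\epsilon-\eta^{2+5\nu}$ for all $j\ge\eta^{-2-8\nu}$.*

*Proof.* Let $\epsilon_j:=\max(\epsilon,\operatorname{ess\,sup}_{\Gamma\setminus P_j}U)$, which is nonincreasing in $j$. Set $t:=\epsilon_j-U$ and $y:=p_j-m+t$. Outside $P_j$ we have $y\ge0$, and on $P_j$ we have $y\ge t$. Thus $\{y<0\}\subset P_j\cap\{U>\eta\}$, where $\Lambda y=\kappa\epsilon_j$ by (8). Hence $y\ge0$, and it suffices to bound $\epsilon_j$.

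Suppose that $\epsilon_j>\epsilon+\eta^{2+5\nu}$, and let $x_0$ satisfy $0\le t(x_0)\le\epsilon_j\eta^{2+7\nu}$. Take $R:=\eta^{2+6\nu}$ and $\sigma:=c\,\epsilon_j$, with a fixed $0<c<\min(\min\kappa,1/\bar\epsilon)$. By (7), Lemma 3.4 applies for small $\eta$ and provides a barrier $b$.

Again by (7), $t<\eta^{2+5\nu}$ on $\Gamma_R(x_0)$. Therefore $U>\epsilon$ and $m=0$ on this set. It follows that $y\ge t^+$ there, so $y\ge b$ on $\Gamma$. Near $x_0$, equality holds outside $P_j$. Lemma 2.1(iii) and (8) give, at almost all such points,

$$1-[\lambda(p_j-m)]+\kappa\epsilon_j=[\Lambda y]\le\Lambda b\le\sigma<\kappa\epsilon_j.$$

These points therefore belong to $P_{j+1}$. The admissible $x_0$ form a compact set, and a finite covering gives

$$\epsilon_{j+1}\le\max\big(\epsilon,(1-\eta^{2+7\nu})\epsilon_j\big).$$

So the supposition holds for at most $1+\eta^{-2-7\nu}\log(\bar\epsilon/\eta)\le\eta^{-2-8\nu}$ values of $j$. □

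The second lemma shows that the next backward sweep improves the frozen part.

**Lemma 3.6.** *Let $\eta$ be small and $2\eta\le\epsilon\le\bar\epsilon$. Let $p-m$ be the output of a backward sweep whose frozen part satisfies $p\ge U-\epsilon$. Then*

$$p-m\ge U-\epsilon\qquad\text{and}\qquad m\le\big((1-\eta^{1+5\nu})\epsilon-U\big)^+.$$

*Proof.* Let $M$ be the set on which the output satisfies its Neumann condition. Set $t:=\epsilon-U$ and $y:=p-m+t$. Outside $M$ we have $y\ge t^+$. On $M$, identity (8) gives $\Lambda y=1+\operatorname{sgn}_\eta(U)+\kappa\epsilon\ge0$. Hence $y\ge0$, which is the first claim.

If $b\le t^+$, then $\{y<b\}\subset M\cap\{b>0\}$. By Lemma 2.1(i), $y\ge b$ as soon as

$$\Lambda b\le1+\operatorname{sgn}_\eta(U)+\kappa\epsilon\quad\text{on }\{b>0\}. \tag{9}$$

Suppose first that $0\le t(x_0)\le\eta^{1+3\nu}$. By (7), Lemma 3.4 applies with $\sigma:=1$ and $R:=\eta^{1+2\nu}$. On $\Gamma_R(x_0)$ we have $t\le2\eta$, so $U\ge0$ and (9) holds. Thus $y\ge t$ near $x_0$.

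Suppose next that $t(x_0)\ge\eta^{1+3\nu}$, and let $r:=\eta^{1+4\nu}$. Then $t\ge\eta^{1+3\nu}/2$ on $\Gamma_r(x_0)$. By (2), for a small fixed $c$, the function $b:=c\,\epsilon r\zeta_{x_0,r}$ satisfies $\Lambda b\le\kappa\epsilon$ and $b\le t^+$. Thus $y\ge c\,\epsilon r\ge\epsilon\eta^{1+5\nu}$ near $x_0$.

Altogether $y\ge\min(t,\epsilon\eta^{1+5\nu})$. Where $m>0$ we have $y=t-m<t$, and therefore $t-m\ge\epsilon\eta^{1+5\nu}$. □

**Theorem 3.7.** *Let $f\in\mathrm L^\infty(\Omega)$, and let $u$ solve* (TP)*.*

(i) *For every $\gamma\in(0,1/3)$, the sweeping algorithm satisfies, for all $i\ge1$,*

$$\|\phi^i-u\|_{\mathrm L^\infty(\Omega)}+\|\phi^i-u\|^2_{\mathrm H^1(\Omega)}\le C\,k_i^{-\gamma}.$$

(ii) *If $f\ge0$ or $f\le0$, then for every $\gamma\in(0,1/2)$ the iterates $\phi_k$, $k\ge1$, of* (SA) *satisfy the same estimate with right-hand side $Ck^{-\gamma}$.*

*The constants depend only on $\Omega$, $\gamma$ and a bound for $\|f\|_\infty$.*

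*Proof.* (i) The iterates are uniformly bounded, so we may take $i$ large. Let $\eta:=i^{-1/(1+6\nu)}$. Every sweep of index at least $i/2$ has length at least $\eta^{-2-8\nu}$. At the start of the first such forward sweep, $m\le(\epsilon-U)^+$ holds with $\epsilon=\bar\epsilon-1$. For $\epsilon\ge2\eta$ we have

$$(1-\eta^{1+5\nu})(\epsilon+\eta^{2+5\nu})\le(1-\tfrac12\eta^{1+5\nu})\epsilon.$$

By Lemmas 3.5 and 3.6, each pair of sweeps therefore allows us to replace $\epsilon$ by $\max(2\eta,(1-\frac12\eta^{1+5\nu})\epsilon)$. The value $2\eta$ is reached after $O(\eta^{-1-5\nu}\log(1/\eta))=o(i)$ pairs. The same lemmas then give $w^i\ge U-3\eta$, whatever the parity of $i$.

Exchanging the two directions gives $w^i\le U+3\eta$. By (6) and the maximum principle, $\|\phi^i-u\|_\infty\le4i^{-1/(1+6\nu)}$. Since $k_i\le2i^3$ and $\nu$ is arbitrarily small, the uniform estimate follows.

Write $w^i=p-m$. The measure $G-\Lambda p$ is nonnegative, and its mass is $G|\Gamma|-\int\kappa p\le G|\Gamma|$. The same holds for $m$, and $\Lambda u$ is bounded. Hence

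$$\|\phi^i-u\|^2_{\mathrm H^1(\Omega)}=\langle\Lambda(w^i-u),w^i-u\rangle\le C\|w^i-u\|_\infty.$$

(ii) By symmetry, assume $f\ge0$. Apply Lemma 3.5 with $m=0$, $\epsilon=2\eta$ and $\eta:=k^{-1/(2+8\nu)}$. With Proposition 3.2 and (6), this gives $u-4\eta\le\phi_k\le u$ on $\Gamma$. We conclude as above. □

### 3.4 Smooth loads with slow convergence

The next lemma, proved in Appendix B, is the core of the lower bound. It provides $K$ nested zones that a total force of order $1/K$ can hold in succession.

**Lemma 3.8.** *Let $B'\subset\Gamma$ be open and nonempty. Let $\bar w\in\mathrm H$ be bounded, nonnegative and nonzero, with $\Lambda\bar w=0$ on $B'$. There are positive constants $c,C,C_l,\beta$ such that, for every $K=2^L$ with $L\ge1$, one can find open sets $B'\Supset E_1\supset\dots\supset E_K$ and a nonnegative $\mu\in\mathrm C^\infty_{\mathrm c}(B')$ as follows. If $w_a\in\mathrm H$ is defined by*

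$$w_a=\bar w\ \text{ outside }B',\qquad w_a=0\ \text{ on }E_a,\qquad\Lambda w_a=0\ \text{ on }B'\setminus E_a,$$

*then:*

(i) *$-\Lambda w_a\le\mu$ on $E_{a+1}$, for $1\le a<K$;*

(ii) *$\int_\Gamma\mu\le C/K$, and $\|\mu\|_{\mathrm C^l}\le C_lK^{\beta(l+1)}$ for all $l$;*

(iii) *$\int_\Gamma(\bar w-w_K)\ge c$.*

We turn these zones into data that can be superposed.

**Proposition 3.9.** *Let $B\subset\Gamma$ be open and nonempty. There are $c,C_l,\beta>0$ such that, for every large $K=2^L$, some $q\in\mathrm C^\infty(\Gamma)$ has the following properties.*

(i) *$\|q\|_{\mathrm C^l}\le C_lK^{\beta(l+1)}$ for all $l$, and both $S(q)$ and $\Lambda S(q)-q$ have compact support in $B$.*

(ii) *If $q'\in\mathrm C^\infty(\Gamma)$, and if $S(q')$ and $\Lambda S(q')-q'$ vanish on $B$, then*

$$\int_\Gamma\big(S(q+q')-p_K(q+q')\big)\ge c.$$

*Proof.* Take $\psi\in\mathrm C_{\mathrm c}^\infty(B)$ with $0\le\psi\le1$ and $\psi=1$ on a ball of $\Gamma$. On that ball $\Lambda\psi\ge\kappa>0$. We can thus choose a smooth $q_0\le\Lambda\psi$ that vanishes on a smaller ball $B'$ and is positive somewhere. Then $\bar w:=S(q_0)$ is nonzero and $\bar w\le\psi$. By (4), $\Lambda\bar w=0$ on $B'$.

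Apply Lemma 3.8 and set $V:=S(q_0-\mu)$. The minimality of $S$, used for $V$ and for $\bar w$, gives

$$\bar w-\Lambda^{-1}\mu\le V\le\bar w. \tag{10}$$

Let $\zeta\in\mathrm C_{\mathrm c}^\infty(B)$ be nonnegative and equal to $1$ near the support of $\psi$. Define

$$q:=\zeta\,(q_0-\mu)+(1-\zeta)\Lambda V.$$

Since $0\le V\le\psi$, the last term is bounded in every $\mathrm C^l$, independently of $K$. Moreover $\Lambda V-q=\zeta(\Lambda V-q_0+\mu)$ is nonnegative and annihilates $V$. Hence $S(q)=V$, and (i) follows.

Let $V':=S(q')$. By the support conditions, $S(q+q')=V+V'$. Let $p_a$ and $P_a$ be the iterates and released sets for $q+q'$. We claim that, for $1\le a\le K$,

$$P_a\cap E_a=\emptyset\qquad\text{and}\qquad p_a\le w_a+V'. \tag{11}$$

On $B'$ we have $q=-\mu\le0$ and $q'=\Lambda V'\le0$, so $P_1\cap E_1=\emptyset$.

Assume that $P_a\cap E_a=\emptyset$, and set $v:=p_a-w_a-V'$. Since $p_a\le V+V'\le\bar w+V'$, we have $v\le0$ outside $P_a\cap B'$. On $P_a\cap B'$ we have $\Lambda v=-\mu\le0$. Hence $v\le0$ on $\Gamma$. As $v$ vanishes on the open set $E_a$, it follows that $\Lambda v\ge0$ there. For $a<K$ we deduce

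$$q+q'-\Lambda p_a\le-\mu-\Lambda w_a\le0\quad\text{on }E_{a+1}.$$

No point of $E_{a+1}$ is released, which proves (11).

By (10) and (11), $S(q+q')-p_K\ge\bar w-w_K-\Lambda^{-1}\mu$. Finally $\int\Lambda^{-1}\mu=\int\mu\,\Lambda^{-1}1\le C/K$, so (ii) follows from Lemma 3.8(iii) when $K$ is large. □

**Theorem 3.10.** *For a positive load $f$, let $e_k(f):=\|\phi_k-u\|_{\mathrm L^1(\Gamma)}$ be the error of* (SA)*. There is $\beta>0$, depending only on $\Omega$, such that the following hold.*

(i) *For all $l\in\mathbb N$ and $\delta>0$ there is $c>0$ such that, for every $k\ge1$,*

$$\sup\big\{e_k(f)\ :\ f\in\mathrm C^\infty(\overline\Omega),\ f>0,\ \|f-f_*\|_{\mathrm C^l}\le\delta\big\}\ge c\,k^{-\beta(l+3)}.$$

(ii) *Let $(\epsilon_k)$ be a positive sequence that decays faster than every power of $k$. Then some positive $f\in\mathrm C^\infty(\overline\Omega)$ satisfies $\limsup_k e_k(f)/\epsilon_k=+\infty$.*

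*For these loads, the sweeping algorithm satisfies $\|\phi^i-u\|_{\mathrm L^1(\Gamma)}\ge e_k(f)$ whenever $k_i\le k$.*

*Proof.* We use loads $f=f_*+f_q$, for which $g=1+q$. By (5), they are positive when $q$ is small in $\mathrm C^2$. By Proposition 3.2, $e_k(f)=\int_\Gamma(S(q)-p_k(q))$, and this quantity is nonincreasing in $k$. The same proposition gives the last assertion.

(i) Let $K$ be the least admissible power of two with $K\ge k$. Take $q$ from Proposition 3.9 and $q'=0$. Multiply $q$ by $c'K^{-\beta(l+3)}$, with $c'$ small, and use (5) and homogeneity.

(ii) Choose pairwise disjoint nonempty open sets $B_n\subset\Gamma$, $n\ge1$, and let $c_n$ be the corresponding constants $c$ in Proposition 3.9. Let $q_n$ be the datum for $B_n$ and a power of two $K_n$, and set $t_n:=n\epsilon_{K_n}/c_n$. By the decay of $(\epsilon_k)$, we can take $K_n\ge n$ so large that $\|t_nq_n\|_{\mathrm C^{n+2}}\le2^{-n}\delta$, with $\delta$ small. Then $q:=\sum_nt_nq_n$ is smooth and small in $\mathrm C^2$.

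Fix $n$ and let $q':=q-t_nq_n$. The series $\sum_{j\ne n}t_jS(q_j)$ converges in $\mathrm H$. The sets $B_j$ being disjoint, its sum satisfies the conditions defining $S(q')$. Thus $S(q')$ and $\Lambda S(q')-q'$ vanish on $B_n$. Proposition 3.9 and homogeneity give $e_{K_n}(f)\ge c_nt_n=n\epsilon_{K_n}$. □

**Remark 3.11.** The choice $\epsilon_k=e^{-\sqrt k}$ excludes geometric convergence. The bounds also hold in $\mathrm H^1(\Omega)$ and $\mathrm L^\infty(\Omega)$, since both norms control the trace in $\mathrm L^1(\Gamma)$. With the loads $f_q$ in place of $f_*+f_q$, the proof gives the same lower bounds for the algorithm of Aitchison and Poole. The load $f_*$ is precisely one for which the Signorini zone of [1] is the whole boundary.

## 4 Illustration with a three-node example

The mechanism of Theorem 3.3 is already visible when $\Lambda$ is replaced by a symmetric M-matrix. Take

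$$\Lambda=\begin{pmatrix}1&-1&0\\-1&11/5&-1\\0&-1&1\end{pmatrix},\qquad g=(3,2,-5).$$

The solution is $u=(2,0,-4)$, with stress $(1,0,-1)$. Algorithm (SA) gives the following values, and the state at $k=5$ is the state at $k=1$.

| $k$ | state | $w$ | $\lambda(w)$ |
|---|---|---|---|
| 0 | $(0,0,0)$ | $(0,0,0)$ | $(3,2,-5)$ |
| 1 | $(+,+,-)$ | $(-3,-5,-9)$ | $(1,1,-1)$ |
| 2 | $(0,0,-)$ | $(0,0,-4)$ | $(3,-2,-1)$ |
| 3 | $(+,-,-)$ | $(7,5,1)$ | $(1,-1,-1)$ |
| 4 | $(+,0,0)$ | $(2,0,0)$ | $(1,4,-5)$ |

In the cycle, the middle node always sticks together with one neighbor, and the other neighbor then pulls it past the threshold. With the sweeping algorithm, the successive forward sweeps give the middle node the values $5/2$, $5/4$, $5/24$ and $0$, and $w^8=u$.

## 5 Concluding remarks

The algorithm of [1] does not converge in general. For bounded loads on smooth domains, it converges when the load has one sign, and treating the slip directions in turn removes the sign condition. The geometric rates seen in computations cannot be explained by smoothness of the data alone.

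Our upper and lower exponents do not match. The cycle uses three boundary components, and we do not know whether (SA) can cycle on a convex domain. The sweeping algorithm was designed to obtain a guarantee, and we make no claim about its practical efficiency. Finally, the theorems concern the undiscretized scalar model. Their proofs rely on the maximum principle, so linear elasticity will require other ideas.

## A Proof of Lemma 3.4

Let $s:=|\nabla t(x_0)|$ and $\bar s:=s+c_0\sigma$. Suppose that $r\le R$ and $t(x_0)\le r\bar s$. On $\Gamma_r(x_0)$ we then have $|t|\le C\bar sr$ and $|\nabla t|\le C\bar s$. Also $r^\alpha\|t\|_{\mathrm C^{1,\alpha}}\le\bar s$. By (2),

$$\|\Lambda(\zeta_{x_0,r}\,t)\|_\infty\le C_1\bar s, \tag{12}$$

where $C_1$ depends only on $\Omega$ and $\alpha$. If $C_1\bar s\le\sigma$, then $b:=\zeta_{x_0,R}\,t$ has all the required properties.

Otherwise, taking $c_0\le1/(2C_1)$, we have $\sigma\le2C_1s$ and $\bar s\le2s$. We shall compensate (12) by bumps placed uphill from $x_0$. For $i\ge1$, let $r_i:=8^{-i}R$, and let $x_i$ be the point at arclength $r_i$ on the geodesic leaving $x_0$ in the direction $\nabla t(x_0)$. Set $\psi_i:=\frac12r_i\zeta_{x_i,r_i/4}$.

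For small $c_0$, the support of $\psi_i$ lies in $\Gamma_{2r_i}(x_0)\setminus\Gamma_{r_i/2}(x_0)$. Taylor's formula gives $t\ge sr_i/2$ on this support, because the remainders are $O(C_1c_0sr_i)$. By (2) and the lower bound on $J$, there are $c_2,C_2>0$, depending only on $\Omega$, such that

$$\Lambda\psi_i\le C_2\ \text{ on }\Gamma,\qquad\Lambda\psi_i\le0\ \text{ outside }\operatorname{supp}\psi_i,\qquad\Lambda\psi_i\le-c_2\ \text{ on }\Gamma_{r_i/4}(x_0).$$

Define recursively

$$A_0:=0,\qquad s_i:=\min\Big(s,\frac{1/2+c_2A_{i-1}}{C_2}\Big),\qquad A_i:=A_{i-1}+s_i.$$

While $s_i<s$, the number $1/2+c_2A_i$ is multiplied by $1+c_2/C_2$ at each step. Hence $s_i=s$ for $i\ge C_3\log(2+s)$, with $C_3$ depending only on $\Omega$. The first index $I$ with $c_2A_I\ge2C_1s$ therefore satisfies $I\le C_3\log(2+s)+2C_1/c_2+2$.

Let $r:=c_3r_I/(1+s)$, with $c_3$ small. Then $r\ge c_4R(1+s)^{-N}$, where $N:=1+C_3\log8$ and $c_4$ does not depend on $c_0$. Decreasing $c_0$, we get $t(x_0)\le r\bar s$, so (12) holds. Set

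$$b:=\zeta_{x_0,r}\,t+\sum_{i=1}^Is_i\psi_i.$$

The terms have disjoint supports, so $b\le t^+$, and $b=t$ near $x_0$. On $\Gamma_r(x_0)$ we have $\Lambda b\le2C_1s-c_2A_I\le0$. On the support of $\psi_i$, the upper bound on $J$ gives

$$\Lambda b\le C_2s_i-c_2A_{i-1}+Cs(r/r_i)^d\le\tfrac12+Cc_3\le1.\qquad\square$$

## B Proof of Lemma 3.8

**The tree.** Fix $x_0\in B'$ and a small $r_0$ with $\Gamma_{4r_0}(x_0)\subset B'$. Two constants $\theta\le1/2$ and $\tau\le1/40$ will be chosen in this order, independently of $K=2^L$.

We build a tree of depth $8L$. Each node $Q$ has a center $x_Q\in\Gamma$, a radius $r_Q$, a *label* $b\in\mathbb Z$ and a *step* $i\ge0$. The root has center $x_0$, radius $r_0$, label $K$ and step $0$.

Given a node $Q$ of depth less than $8L$, let $\ell:=\tau r_Q$, and choose a maximal $20\ell$-separated subset $X$ of $\Gamma_{r_Q/2}(x_Q)$. For each $x\in X$, choose $x'\in\Gamma$ with $|x'-x|=5\ell$, and give $Q$ two children:

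- a *large child*, with center $x$, radius $\ell$, label $b-2^i$ and step $i+1$;
- a *small child*, with center $x'$, radius $\theta\ell$, label $b$ and step $\max(i-1,0)$.

The cells $B(x,10\ell)$ are disjoint. The balls $B(x,20\ell)$ lie in $B(x_Q,r_Q)$ and cover $\Gamma_{r_Q/2}(x_Q)$ with bounded overlap.

Fix $a\in\{1,\dots,K\}$, and call a node *active* if its label is at least $a$. Define

$$E_a:=\bigcup_{Q\text{ active leaf}}\Gamma_{\rho_ar_Q}(x_Q),\qquad\rho_a:=1-\frac a{2K}.$$

By Lemma 2.1, $0\le w_a\le\bar w$, and the restriction $\omega_a$ of $-\Lambda w_a$ to $B'$ is a nonnegative measure carried by $\overline{E_a}$. Write $\omega_a(Q)$ for the mass of $\overline B(x_Q,r_Q)$. It is additive over children and vanishes for inactive nodes. With $\zeta:=\zeta_{x_0,4r_0}$, the total mass satisfies

$$\omega_a(B')=\int_\Gamma(\bar w-w_a)\Lambda\zeta\le C\int_\Gamma(\bar w-w_a)\le C'. \tag{13}$$

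**Active nodes are uniformly absorbing.** We claim that, if $\tau$ is small depending on $\theta$, then

$$\int_{\Gamma_{r_Q/2}(x_Q)}v^2\le r_Q\int_{\Omega_{r_Q}(x_Q)}|\nabla v|^2 \tag{14}$$

for every active $Q$ and every $v\in\mathrm H^1(\Omega)$ vanishing on $E_a$.

For a leaf the left side is zero. Otherwise all small children of $Q$ are active, and we may assume (14) for them. The trace and Poincaré inequalities give, for $x\in X$,

$$\int_{\Gamma_{20\ell}(x)}v^2\le C_\theta\Big(\int_{\Gamma_{\theta\ell/2}(x')}v^2+\ell\int_{\Omega_{20\ell}(x)}|\nabla v|^2\Big)\le2C_\theta\,\ell\int_{\Omega_{20\ell}(x)}|\nabla v|^2.$$

Summing over $X$ gives (14) with the extra factor $CC_\theta\tau$, which is at most $1$ for small $\tau$.

Let $W:=\widehat{w_a}$. Let $Q$ be the root or an active large child, with radius $r$, and let $T$ be the minimum of $W$ on $\overline\Omega\cap\partial B(x_Q,2r)$. We claim that

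$$\omega_a(Q)\ge c\,Tr^{d-2}, \tag{15}$$

with $c$ independent of $\theta$, $\tau$, $a$ and $K$.

Let $v:=(T-W)^+$ in $\Omega_{2r}(x_Q)$, extended by zero. Then $T=v+\min(W,T)$ in $\Omega_{2r}(x_Q)$. Apply (14) to $\min(W,T)$, and the trace and Poincaré inequalities to $v$. This gives $T^2r^{d-1}\le Cr\int|\nabla v|^2$. On the other hand,

$$T\,\omega_a(Q)\ge\int v\,\mathrm d\omega_a=-\langle W,v\rangle_{\mathrm H^1(\Omega)}\ge\int_\Omega|\nabla v|^2-CT^2r^d.$$

Since $r\le r_0$ is small, (15) follows.

Now let $w_0$ be defined like $w_a$, with $\Gamma_{r_0}(x_0)$ in place of $E_a$. Then $w_a\ge w_0$. The function $w_0$ is nonzero, since otherwise $\bar w$ would vanish outside $B'$, and hence everywhere. By the strong maximum principle and Hopf's lemma, $\widehat{w_0}$ has a positive minimum on $\overline\Omega\cap\partial B(x_0,2r_0)$. Thus (15) at the root gives $\omega_K(B')\ge c$. With (13), this proves (iii).

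**Small children receive little flux.** Consider a cell whose large child $Q$ is active, and let $Q'$ be its small child. In the cell, $W$ satisfies the homogeneous Neumann condition away from the two children. After even reflection, Harnack's inequality gives $W\le CT$ on $\overline\Omega\cap\partial B(x',2\ell)$, with $T$ as in (15).

By the maximum principle, $W\le CT$ in $\Omega_{2\ell}(x')$. Caccioppoli's inequality then gives $\|W\|^2_{\mathrm H^1(\Omega_\ell(x'))}\le CT^2\ell^{d-2}$. Let $\varphi$ be the logarithmic cutoff equal to $1$ on $B(x',\theta\ell)$ and to $0$ outside $B(x',\ell)$. It satisfies $\|\varphi\|_{\mathrm H^1}^2\le C\ell^{d-2}/\log(1/\theta)$. Hence

$$\omega_a(Q')=-\langle W,\varphi\rangle_{\mathrm H^1(\Omega)}\le\frac{CT\ell^{d-2}}{\sqrt{\log(1/\theta)}}.$$

None of these constants depends on $\theta$ or $\tau$. By (15), we can fix $\theta$ so that

$$\omega_a(Q')\le\tfrac1{32}\,\omega_a(Q). \tag{16}$$

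**Searching with lies.** Call a move from a node to a small child a *lie* if the large children of that node are active. Let $n(Q)$ be the number of lies on the path from the root to $Q$. By (16), the sum of $32^{n(Q)}\omega_a(Q)$ over one generation at most doubles at the next generation. With (13), we get

$$\sum_{Q\text{ leaf}}32^{n(Q)}\omega_a(Q)\le C\,2^{8L}. \tag{17}$$

We claim that every leaf with label greater than $a$ has $n(Q)\ge2L$. Along the path to such a leaf, $1\le b-a<K$. Let $j$ be the number of binary digits of $b-a$, and set

$$\Phi:=3j+|i+1-j|.$$

Then $\Phi>0$ along the path, and $\Phi<4L$ at the root. The number $j$ never increases, and lowering it by one at fixed $i$ lowers $\Phi$ by at least $2$. There are three kinds of move.

- A move to a large child requires $i\le j-1$. If $i\le j-2$, the increase of $i$ lowers $\Phi$ by $1$. If $i=j-1$, it raises $\Phi$ by $1$, but then $j$ decreases. In both cases $\Phi$ drops by at least $1$.
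- A move to a small child that is not a lie has $2^i>b-a$, so $i\ge j\ge1$. It lowers $\Phi$ by $1$.
- A lie raises $\Phi$ by at most $1$.

Therefore $0<4L-(8L-n(Q))+n(Q)$, which proves the claim. By (17),

$$\sum_{Q\text{ leaf with label}>a}\omega_a(Q)\le C\,2^{8L}\,32^{-2L}=CK^{-2}. \tag{18}$$

**The function $\mu$.** For $a<K$, take a smooth cutoff $0\le\chi_a\le1$ that equals $1$ on $E_{a+1}$. Choose it supported in the balls of radius $\frac12(\rho_a+\rho_{a+1})r_Q$ around the leaves with label greater than $a$. Set

$$\mu:=\sum_{a=1}^{K-1}\chi_a\omega_a.$$

Property (i) is immediate, and (18) gives $\int\mu\le C/K$.

Finally, let $h:=r_0(\theta\tau)^{8L}/(4K)$, which is a constant times a fixed negative power of $K$. We can take $\|\chi_a\|_{\mathrm C^l}\le C_lh^{-l}$. The function $w_a$ is bounded and vanishes within distance $h$ of the support of $\chi_a$. By boundary regularity, $\omega_a$ is smooth on this support, with derivatives of order $l$ bounded by $C_lh^{-l-1}$. Hence $\|\mu\|_{\mathrm C^l}\le C_lKh^{-l-1}$, which completes the proof of (ii). □
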